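\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\inner[1]{\langle #1\rangle}
\newcommand\KPL{K_{\mathrm{PL}}}
\newcommand\KBL{K_{\mathrm{BL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{$L^2$-stability for the Pr\'ekopa-Leindler inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $e^{-V}$ be a probability density on $\R^n$ with finite Fisher information, where $V\in W^{2,1}_{\rm loc}(\R^n)$ is convex and $V''>0$ almost everywhere. We prove that the Pr\'ekopa-Leindler inequality, with one input equal to $e^{-V}$ and the other arbitrary, is stable in the $L^2$-distance between square roots if and only if the variance Brascamp-Lieb inequality for $V$ is $L^2$-stable. The optimal constants satisfy $\frac12\max(1,\KBL)\le \KPL\le C\max(1,\KBL)$, where $C$ depends neither on $V$ nor on the dimension.
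\end{abstract}

\maketitle

\section{Introduction and main results}

The subject of this paper is $L^2$-stability in the Pr\'ekopa-Leindler inequality \cite{Pre71,Lei72}. It states that if $t\in(0,1)$, if $f,g$ are probability densities on $\R^n$, and if $h$ is a measurable function with
\begin{equation}\label{PL}
h((1-t)x+ty)\ge f(x)^{1-t}g(y)^t,\qquad x,y\in\R^n,
\end{equation}
then $\int h\ge1$. Equality forces $f$ to be log-concave and $g$ to be one of its translates \cite{Dub77}. We therefore fix $f=e^{-V}$ with $V$ convex, write $d\mu_V=f\,dx$, and ask for the smallest $\KPL(V)\in[0,\infty]$ such that
\begin{equation}\label{KPL}
d_V(g)^2:=\inf_{a\in\R^n}\int\Big(\sqrt{g(x)}-\sqrt{f(x-a)}\Big)^2dx\le \KPL(V)\,\frac{\log\int h}{t(1-t)}
\end{equation}
for all $t,g,h$ as in \eqref{PL}. No concavity or regularity is required of $g$. We use square roots because the resulting (Hellinger) distance shares the affine invariance of the deficit and linearises to the norm of $L^2(\mu_V)$.

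Here $V'$ and $V''$ denote the gradient and the Hessian. By a \emph{potential} we mean a convex $V\colon\R^n\to\R$ with $\int e^{-V}=1$, and we call it \emph{admissible} if
\[
V\in W^{2,1}_{\rm loc},\qquad V''>0\ \text{almost everywhere},\qquad \int|V'|^2d\mu_V<\infty .
\]
Bobkov and Ledoux \cite{BL00} showed that \eqref{PL} linearises to the variance Brascamp-Lieb inequality \cite{BL76}
\[
\Var_{\mu_V}(F)\le\int\inner{(V'')^{-1}F',F'}\,d\mu_V ,
\]
whose extremisers are the affine functions of $V'$. The last condition of admissibility only says that these lie in $L^2(\mu_V)$. Throughout, our test functions are $F=u(V')$ with $u$ Lipschitz. With $\nu$ the image of $\mu_V$ under $V'$, we set
\[
\cE(u)=\int\inner{V''u'(V'),u'(V')}\,d\mu_V,\qquad \delta(u)=\cE(u)-\Var_\nu(u),
\]
so that $\delta(u)$ is the Brascamp-Lieb deficit of $F$. Let $\KBL(V)\in[0,\infty]$ be the best constant in
\begin{equation}\label{KBL}
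\dist(u)^2:=\min_{\ell\ \rm affine}\int(u-\ell)^2d\nu\le\KBL(V)\,\delta(u).
\end{equation}
If $V\in\mathcal C^2$ and $V''>0$, this test class contains every $F\in\mathcal C^1_c$, and an estimate valid for all smooth $F$ holds on it by approximation.

Let us recall what is known. After work of Ball and B\"or\"oczky \cite{BB10}, B\"or\"oczky and De \cite{BD21}, and B\"or\"oczky, Figalli, and Ramos \cite{BFR22}, sharp $L^1$-stability for \eqref{PL} was proved by Figalli, van Hintum, and Tiba \cite{FHT25}. Machado and Ramos \cite{MR26} gave a second proof, with constant $e^{Cn}$ when one input is log-concave. Such results yield dimension-dependent $L^1$-stability for log-Sobolev and transport inequalities \cite{BK25,KP26,MR26}. For two log-concave inputs whose potentials have bounded Hessians, Wu, Du, and Zhao \cite{WDZ26} bounded the Wasserstein distance between the moment measures, independently of $n$.

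On the linear side, Cordero-Erausquin \cite{Cor17} obtained $L^2$-estimates with constants depending on $V$, and Machado and Ramos \cite[Theorem~1.1]{MR25} deduced from \cite{FHT25} that, for locally Lipschitz $F=u(V')\in L^2(\mu_V)$,
\begin{equation}\label{MR}
\min_{\ell\ \rm affine}\int|u-\ell|\,d\nu\le C_1(n)\sqrt{\delta(u)}.
\end{equation}
B\"or\"oczky, Qiu, and Roberto \cite{BQR26} upgraded \eqref{MR} to \eqref{KBL} under their \emph{super-Brascamp-Lieb inequality}: for some $\beta<1$ and $C_0<\infty$,
\begin{equation}\label{SBL}
\Var_\nu(u)\le\beta\,\cE(u)+C_0\Big(\int|u|\,d\nu\Big)^2 .
\end{equation}
They took this route in the absence of a conjectural $L^2$-stability estimate for the Pr\'ekopa-Leindler inequality. It was then observed in \cite{MR25,MR26} that no such estimate can be uniform in $V$. This leaves the question of which potentials satisfy one, and with which constant.

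Our main result answers both questions. For every admissible $V$, in every dimension,
\begin{equation}\label{main}
\tfrac12\max(1,\KBL(V))\le\KPL(V)\le C\max(1,\KBL(V)),
\end{equation}
where $C$ is universal; see Theorem~\ref{thm:main}. In particular, for admissible $V\in\mathcal C^2$ with $V''>0$, the super-Brascamp-Lieb inequality \eqref{SBL} is necessary and sufficient for $\KPL(V)<\infty$.

The content of \eqref{main} is the upper bound, which reverses the linearisation of Bobkov and Ledoux. Passing from a spectral gap to a global stability estimate is usually done by compactness, following Bianchi and Egnell \cite{BE91}, and this loses the constant. Dolbeault, Esteban, Figalli, Frank, and Loss \cite{DEFFL25} used rearrangements to make the passage quantitative for the Sobolev inequality, and obtained dimension-free stability for the Gaussian log-Sobolev inequality. Here the passage costs a universal factor, and $V$ need not have any symmetry. As a consequence, $\KBL(V)$ also controls the stability of the transport and log-Sobolev inequalities attached to an admissible $V$ (superlinear, for the latter). All these bounds are independent of the number of factors for product measures.

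The main step is a linearisation theorem valid for every potential, Theorem~\ref{thm:lin}. It replaces an arbitrary near-extremiser of \eqref{PL} by one generated by a near-extremiser of the Brascamp-Lieb inequality. Its proof uses three known ideas. We choose a better competitor by penalised minimisation, as in the selection principle of Cicalese and Leonardi \cite{CL12} and in Petridis' treatment of sumsets \cite{Pet12}. We transfer a differential inequality to a convex envelope, following Alvarez, Lasry, and Lions \cite{ALL97}. We then use Jacobian estimates on contact sets, which were applied to stability in \cite{CGPRS22}. The dimension-free constants come from the elementary inequality \eqref{factor} and from extrapolating beyond $f$, away from $g$.

In \S2 we deduce \eqref{main} from the linearisation theorem, which is proved in \S3. In \S4 we treat the super-Brascamp-Lieb inequality, related inequalities, tensorisation, and examples. The letters $c,C$ without subscript denote positive universal constants which may change from line to line.

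\section{$L^2$-stability for the Pr\'ekopa-Leindler inequality}

We begin with some notation. Let $V$ be a potential, $\varphi=V^*$ its Legendre transform, and $\nu=V'_\#\mu_V$ its moment measure. We write $\nu(u)=\int u\,d\nu$. The measure $\nu$ is centred, $\int\inner{x,V'}d\mu_V=n$, and $\int|V'|e^{-V/2}<\infty$; see \cite{CK15}. As $V$ grows at least linearly, the product of $1+|V'|$ with any polynomial in $x$ and $V$ is $\mu_V$-integrable. In particular $\varphi\in L^1(\nu)$, since $\varphi(V')=\inner{x,V'}-V$. If $V$ is admissible, then $\nu$ is absolutely continuous by the area formula, and $\int\tr V''d\mu_V=\int|V'|^2d\mu_V$. Hence $\cE(u)$ is well defined and finite for Lipschitz $u$.

For nonnegative functions, set
\[
(g_0\star_s g_1)(z)=\sup_{(1-s)x+sy=z}g_0(x)^{1-s}g_1(y)^s,\qquad L_g(y)=\sup_x\big(\inner{x,y}+\log g(x)\big),
\]
so that $L_f=\varphi$ and $L_{g_0\star_sg_1}=(1-s)L_{g_0}+sL_{g_1}$. We use the tangent form of the Pr\'ekopa-Leindler inequality due to Cordero-Erausquin and Klartag \cite[Theorem~8]{CK15}:
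\begin{equation}\label{tangent}
\log\int g\le\nu(L_g-\varphi).
\end{equation}
It is stated there for integrable log-concave $g$. The general case follows by applying it to the restrictions of $\exp(-L_g^*)\ge g$ to large balls. For a probability density $g$ we put $D_f(g)=\nu(L_g-\varphi)\ge0$.

Given a $\nu$-integrable function $w\colon\{\varphi<\infty\}\to\R$, define
\[
f_w=e^{-(\varphi+w)^*},\qquad Z(w)=\int f_w,\qquad \cD(w)=\nu(w)-\log Z(w).
\]
Since $L_{f_w}\le\varphi+w$, we have $\cD(w)\ge0$. Since $f_{w_0}\star_sf_{w_1}\le f_{(1-s)w_0+sw_1}$, the functional $\log Z$ is concave. Moreover
\begin{equation}\label{tail}
f_w\le e^{w(V')}f\quad\text{a.e.},\qquad \int(f_w-ef)_+\le e\big(e^{\nu((w-1)_+)}-1\big).
\end{equation}
The first bound is immediate from the definition. The second follows from $\max(f_w,ef)\le f_{\max(w,1)}$ and $\cD(\max(w,1))\ge0$.

\begin{theorem}\label{thm:main}
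There is a universal constant $C$ such that, for every $n\ge1$ and every admissible potential $V$ on $\R^n$,
\[
\tfrac12\max(1,\KBL(V))\le\KPL(V)\le C\max(1,\KBL(V)).
\]
\end{theorem}

\begin{theorem}[Linearisation]\label{thm:lin}
There are universal constants $c,C$ with the following property. Let $V$ be any potential, $f=e^{-V}$, and let $t,g,h$ be as in \eqref{PL}, with $\log\int h\le t(1-t)\eps$ and $0<\eps\le c$. Then there are a convex Lipschitz function $\psi$ and a probability density $\rho\le e^{-\psi^*}$ such that, with $w=\psi-\varphi$,
\[
\int(\sqrt g-\sqrt\rho)^2\le C\eps,\qquad \nu(w)\le C\eps,\qquad \cD(sw)\le C\eps s^2\quad(0<s\le c).
\]
\end{theorem}

Three lemmas are needed to pass from Theorem~\ref{thm:lin} to Theorem~\ref{thm:main}. The first identifies $\delta$ with the second variation of $\cD$. For $w=\psi-\varphi$, the energy $\cE(w)$ is defined by the same formula as before, with $w'(V'(x))=\psi'(V'(x))-x$.

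\begin{lemma}\label{lem:second}
Let $V$ be admissible, and let $s\downarrow0$.
\begin{itemize}
\item[(i)] If $u=\psi-\varphi\in L^2(\nu)$ with $\psi$ Lipschitz, then $\delta(u)\le\liminf2\cD(su)/s^2$.
\item[(ii)] If $u$ is bounded and Lipschitz, then $\cD(su)=\frac{s^2}2\delta(u)+o(s^2)$, and $s^{-1}\log(f_{su}/f)\to u(V')$ boundedly almost everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
For almost every $x$, the function $V$ is twice differentiable at $x$ with $V''(x)>0$. Then $\varphi$ has a second order expansion at $y_0=V'(x)$ with Hessian $V''(x)^{-1}$. We may also assume that $u$ is differentiable at $y_0$. Write $f_{su}=e^{su(V')-\Theta_s}f$, where
\[
\Theta_s(x)=\sup_y\Big[s\big(u(y_0)-u(y)\big)-\big(\varphi(y)-\varphi(y_0)-\inner{x,y-y_0}\big)\Big]\ge0 .
\]
The choice $y=y_0-sV''(x)u'(y_0)$ gives
\begin{equation}\label{theta}
\liminf\Theta_s(x)/s^2\ge\tfrac12\inner{V''(x)u'(y_0),u'(y_0)}.
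\end{equation}
As $u\in L^2(\nu)$, we have $\nu(e^{\min(su,1)})=1+s\nu(u)+\frac{s^2}2\nu(u^2)+o(s^2)$, and $\int(f_{su}-ef)_+=o(s^2)$ by \eqref{tail}. Fatou's lemma, applied to the nonnegative functions $s^{-2}[e^{\min(su(V'),1)}f-\min(f_{su},ef)]$, now gives
\begin{equation}\label{fatou}
\liminf s^{-2}\Big[1+s\nu(u)+\tfrac{s^2}2\nu(u^2)-Z(su)\Big]\ge\tfrac12\cE(u).
\end{equation}
This proves Item (i).

In Item (ii) only the points with $|y-y_0|=O(s)$ matter in the supremum, so \eqref{theta} is an equality and a true limit. Also $|\log(f_{su}/f)|\le s\|u\|_\infty$. To obtain equality and a true limit in \eqref{fatou}, it remains to see that $\min(1,\Theta_s)/s^2$ is uniformly $\mu_V$-integrable.

Let $\omega$ range over the $2n$ vectors $\pm\sqrt n\,\mathrm{Lip}(u)e_i$. Then $\Theta_s\le\max_\omega B_s$, where $B_s(x)=V(x+s\omega)-V(x)-s\inner{\omega,V'(x)}$. Let $r_0\le s$ be the largest number with $B_{r_0}(x)\le1$. If $s|\inner{\omega,V'(x)}|\le1$, then $f(x)\le8f(x+r\omega)$ for $0\le r\le r_0$. Taylor's formula for $B_{r_0}=\min(1,B_s)$ therefore gives, for almost every $x$,
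\[
\frac{\min(1,B_s)}{s^2}f(x)\le\inner{\omega,V'}^2f(x)+\frac8s\int_0^s\big(\inner{V''\omega,\omega}f\big)(x+r\omega)\,dr .
\]
The right hand side converges in $L^1(\R^n)$, which concludes the proof.
\end{proof}

\begin{lemma}\label{lem:extend}
If $V$ is admissible and $\KBL(V)<\infty$, then $\varphi\in L^2(\nu)$, and \eqref{KBL} holds for $u=\psi-\varphi$ whenever $\psi$ is Lipschitz.
\end{lemma}

\begin{proof}
Let $u\ge0$ be smooth, convex, and Lipschitz. Integrating the divergence of $u(V')u'(V')f$ against cutoff functions, and discarding the term $u\tr(u''V'')\ge0$, we get $\cE(u)\le\int u\inner{y,u'}d\nu$. By mollification this holds without smoothness.

For $r>V(0)$, apply it to $u_r(y)=V(0)+\max_{\{V\le r\}}(\inner{\cdot,y}-V)$, which satisfies $0\le u_r\le\varphi+V(0)$. Let $y=V'(x)$ be a point where $u_r$ is differentiable. If $V(x)\le r$, then $u_r(y)=\varphi(y)+V(0)$ and $u_r'(y)=x$. In all cases
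\[
\inner{y,u_r'(y)}-u_r(y)=V(u_r'(y))-V(0)\le V(x)-V(0).
\]
Consequently
\[
\delta(u_r)\le\int\big(\varphi(V')+V(0)\big)|V-V(0)|\,d\mu_V+\big(\nu(\varphi)+V(0)\big)^2<\infty .
\]
So $\dist(u_r)$ is bounded in $r$. As $u_r$ is bounded in $L^1(\nu)$ and all norms on affine functions are equivalent, $u_r$ is bounded in $L^2(\nu)$. Hence $\varphi\in L^2(\nu)$ and $\cE(u_r)$ is bounded. Since $u_r'(V'(x))\to x$ almost everywhere, Mazur's lemma provides convex combinations of the $u_r$ which converge to $\varphi+V(0)$ both in $L^2(\nu)$ and in energy. We may thus pass to the limit in \eqref{KBL}.
\end{proof}

\begin{lemma}\label{lem:compare}
If $\rho\le f_w$ is a probability density, then $\int(\sqrt\rho-\sqrt f)^2\le C(\nu(w)+\nu(w^2))$.
\end{lemma}

\begin{proof}
We have $\nu(w)\ge\log Z(w)\ge0$, so we may assume $\nu(w^2)\le1$. Let $\rho_1=\min(\rho,ef)$ and $\rho_2=e^{\min(w(V'),1)}f$. By \eqref{tail}, $\rho_1\le\rho_2$ and $\|\rho-\rho_1\|_1\le C\nu(w^2)$. From $e^{\min(w,1)}\le1+w+w^2$ we get
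\[
\|\rho_2-\rho_1\|_1=\int\rho_2-\int\rho_1\le\nu(w)+C\nu(w^2).
\]
Finally $\int(\sqrt{\rho_2}-\sqrt f)^2\le C\nu(w^2)$. We conclude by $(\sqrt a-\sqrt b)^2\le|a-b|$ and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $K=\max(1,\KBL(V))<\infty$ and $\eps>\log(\int h)/(t(1-t))$. As $d_V(g)^2\le2$, we may assume $\eps\le c$. Take $\rho$ and $w$ from Theorem~\ref{thm:lin}, and note that $\rho\le e^{-\psi^*}\le f_w$. By Lemmas~\ref{lem:extend} and \ref{lem:second}(i), $\delta(w)\le C\eps$ and $\dist(w)^2\le CK\eps$. Since $\nu$ is centred and $0\le\nu(w)\le C\eps$, there is $a\in\R^n$ such that $\tilde w=w-\inner{a,\cdot}$ satisfies $\nu(\tilde w)+\nu(\tilde w^2)\le CK\eps$. Now $\rho(\cdot+a)\le f_w(\cdot+a)=f_{\tilde w}$. Lemma~\ref{lem:compare} gives $d_V(\rho)^2\le CK\eps$, and hence $d_V(g)^2\le CK\eps$.

For the lower bound, fix any $t$ and a bounded Lipschitz $u$. The functions $g=f_{su}/Z(su)$ and $h=f_{tsu}/Z(su)^t$ satisfy \eqref{PL}. By Lemma~\ref{lem:second}(ii),
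\[
\log\int h=t\cD(su)-\cD(tsu)=t(1-t)\tfrac{s^2}2\delta(u)+o(s^2),
\]
and $\sqrt g=\sqrt f\,[1+\frac s2(u(V')-\nu(u))]+o(s)$ in $L^2(\R^n)$. Since $\sqrt f\in H^1(\R^n)$, we also have $\sqrt{f(\cdot-a)}=\sqrt f\,[1+\frac12\inner{a,V'}]+o(|a|)$, and the distance of this function to $\sqrt f$ is at least $c_V\min(1,|a|)$. Only translations $a=O(s)$ therefore compete in $d_V(g)$, and $d_V(g)^2=\frac{s^2}4\dist(u)^2+o(s^2)$. Thus $\dist(u)^2\le2\KPL(V)\delta(u)$, and truncation extends this to all Lipschitz $u$.

Lastly, take sets $A_j$ whose indicators converge weakly to $\frac12$, and let $g=f1_{A_j}/\mu_V(A_j)$ and $h=f/\mu_V(A_j)^t$. The family $(\sqrt{ff(\cdot-a)})_a$ is relatively compact in $L^1$, so $d_V(g)^2\to2-\sqrt2$. Letting $t\to0$, we find $\KPL(V)\ge(2-\sqrt2)/\log2>\frac12$.
\end{proof}

The second paragraph of the proof also shows that, for each admissible $V$, neither the power of the deficit nor the order of the factor $t(1-t)$ in \eqref{KPL} can be improved.

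\section{The linearisation theorem}

We first make two reductions. As $f$ is log-concave, $f\star_s(f\star_rg)=f\star_{sr}g$. For $t<\frac12$ the Pr\'ekopa-Leindler inequality then gives $\int f\star_tg\ge(\int f\star_{1/2}g)^{2t}$, so at the cost of doubling $\eps$ we may assume $t\ge\frac12$. Doubling $\eps$ once more, we may replace $g$ by the normalisation of $\min(g,r)1_{\{|x|\le r\}}$ with $r$ large. From now on $g$ is bounded with compact support, and
\begin{equation}\label{hyp}
t\ge\tfrac12,\qquad\tau=1-t,\qquad\log\int f\star_tg\le t\tau\eps,\qquad0<\eps\le c .
\end{equation}

We shall use a first variation formula. It is a special case of a result of Rotem \cite{Rot22}, and we include the short proof.

\begin{lemma}\label{lem:first}
Let $V$ be a potential, $\psi$ convex and Lipschitz, and $w=\psi-\varphi$. Then $(Z(sw)-1)/s\to\nu(w)$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
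The upper bound follows from $\cD\ge0$. For the lower bound we may subtract an affine function and assume $\psi\ge0$. If $\ell=\inner{b,\cdot}+\ell(0)$, then $f_{s(\ell-\varphi)}(x)=e^{s\ell(0)}f(\frac{x-sb}{1-s})^{1-s}$, whose derivative at $s=0$ is $(\ell-\varphi)(V'(x))f(x)$. Taking for $\ell$ a tangent of $\psi$ at $V'(x)$, we see that the nonnegative functions $(f_{sw}-f_{-s\varphi})/s$ have lower limit at least $\psi(V')f$. Moreover $Z(-s\varphi)=(1-s)^n\int f^{1-s}$ has derivative $\int V d\mu_V-n=-\nu(\varphi)$ at zero. Fatou's lemma completes the proof.
\end{proof}

\subsection{A selection principle}\label{sec:select}

In \S\ref{sec:select} and \S\ref{sec:envelope} we assume that $V$ is smooth and $V''>0$ everywhere. For a bounded density $\rho$, let $\hat\rho(b)$ be its essential upper limit at $b$. The function $\hat\rho$ is upper semicontinuous, $\hat\rho\ge\rho$ almost everywhere, and
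\begin{equation}\label{esssup}
(f\star_t\hat\rho)(z)=\operatorname*{ess\,sup}_bf\Big(\frac{z-tb}\tau\Big)^\tau\rho(b)^t,\qquad \int f\star_t\hat\rho\ge\|\rho\|_\infty^t\,\tau^n\int f^\tau .
\end{equation}
Among bounded probability densities vanishing on $\{g=0\}$, we minimise
\[
\log\int f\star_t\hat\rho+\frac{t\tau}2\chi^2,\qquad \chi^2=\chi^2(\rho|g)=\int\frac{(\rho-g)^2}g .
\]
By \eqref{esssup}, a minimising sequence is bounded in $L^\infty$. Both terms are sequentially weak-$*$ lower semicontinuous, the first by \eqref{esssup} and Fatou's lemma and the second by convexity. So a minimiser $\rho$ exists. From here on $h$ denotes $f\star_t\hat\rho$. Both terms are nonnegative and $g$ is a competitor, whence
\begin{equation}\label{small}
\chi^2\le2\eps,\qquad1\le\int h\le e^{\tau\eps}.
\end{equation}

Write $\hat\rho=e^{-U}$ and $h=e^{-W}$, so that
\begin{equation}\label{W}
W(z)=\min_b\Big[\tau V\Big(\frac{z-tb}\tau\Big)+tU(b)\Big].
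\end{equation}
Since $b$ ranges over a compact set, $W$ is locally semiconcave, and thus twice differentiable almost everywhere. Where $W$ is differentiable the minimiser $b(z)$ is unique, and it is determined by
\[
z=\tau R(z)+tb(z),\qquad V'(R(z))=W'(z).
\]
Let $\lambda_1,\dots,\lambda_n$ be the (real) eigenvalues of $DR=V''(R)^{-1}W''$, and set
\begin{equation}\label{Qj}
Q=\sum_i(\lambda_i-1)+W-V(R),\qquad j_s=e^{-(1-s)V(R)-sW}\prod_i\big(s+(1-s)\lambda_i\big).
\end{equation}
Whenever all the factors in the product are nonnegative, $1+x\le e^x$ gives
\begin{equation}\label{jupper}
j_s\le e^{(1-s)Q-W}.
\end{equation}

Finally, on $\{g>0\}$ put $\xi=1+3\eps-\rho/g$ and $\zeta=\max(\xi,-1)\in[-1,2]$. We have $\int\xi\rho=3\eps-\chi^2$, and $x(x-2)_+\le(x-1)^2$ gives $\int(\zeta-\xi)\rho\le\chi^2$. Hence $\int\zeta\rho\le3\eps$. Separating the cases $\rho\le3g$ and $\rho>3g$ gives the first bound below, and Taylor's formula gives the others:
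\begin{equation}\label{zeta}
\int\zeta^2\rho\le C\eps,\qquad\int(1+\zeta)e^\zeta\rho\le1+C\eps,\qquad\int e^{\alpha\zeta}\rho\le1+C\eps\quad(0\le\alpha\le1).
\end{equation}

\begin{lemma}\label{lem:EL}
We have $b_\#h\le e^{\tau\xi}\rho$ and, almost everywhere,
\begin{equation}\label{Qbound}
e^{\tau Q/t}\le\big(e^{\tau\xi}\rho/\hat\rho\big)(b),\qquad\text{so that}\quad Q\le t\zeta(b)\le2 .
\end{equation}
If $t=\frac12$, then $\rho\le4g$ almost everywhere. Moreover $h_s:=f\star_sh$ satisfies
\begin{equation}\label{hs}
\int h_s\le1+C\eps,\qquad0<s<1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta$ be bounded and continuous, and compare $\rho$ with $\rho e^{r\eta}/\int\rho e^{r\eta}$. Where $b(z)$ is unique, $(f\star_t(\hat\rho e^{r\eta}))(z)$ has derivative $t\eta(b(z))h(z)$ at $r=0$. By dominated convergence, the Euler-Lagrange equation is
\[
b_\#h=\Big(\int h\Big)\big[1+\tau(1+\chi^2-\rho/g)\big]\rho .
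\]
With \eqref{small} this gives $b_\#h\le e^{\tau\xi}\rho$. The bracket is nonnegative where $\rho>0$, which gives $\rho\le4g$ when $t=\frac12$.

By \eqref{W}, $W''\le V''(R)/\tau$, so the eigenvalues $1-\frac\tau t(\lambda_i-1)$ of $Db$ are nonnegative. Up to a null set, $\R^n$ is a countable union of sets on which $b$ is Lipschitz. As $b_\#h$ is absolutely continuous, the area formula yields, almost everywhere,
\[
h\le(e^{\tau\xi}\rho)(b)\det Db\le(e^{\tau\xi}\rho)(b)\exp\Big(-\frac\tau t\sum_i(\lambda_i-1)\Big).
\]
Since $\hat\rho(b)=h\exp(-\frac\tau t(W-V(R)))$, this is \eqref{Qbound}.

To prove \eqref{hs}, let $S$ be the set of those $z$ for which $h_s((1-s)x+sz)=f(x)^{1-s}h(z)^s$ for some $x$. At such a point the semiconcave function $W$ is touched from below by a smooth function. It follows that $W$ is differentiable at $z$, that $x=R(z)$, and that $s+(1-s)\lambda_i\ge0$ if $W''(z)$ exists. The touching functions have locally uniform $\mathcal C^2$ bounds, so $R$ is locally Lipschitz on $S$. The map $(1-s)R+s\,\mathrm{id}$ sends $S$ onto $\R^n$. By the area formula, \eqref{jupper}, \eqref{Qbound}, and \eqref{zeta},
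\[
\int h_s\le\int_Sj_s\le\int e^{(1-s)Q}h\le\int e^{((1-s)t+\tau)\zeta}\rho\le1+C\eps.\qedhere
\]
\end{proof}

\subsection{The convex envelope}\label{sec:envelope}

Set
\[
\psi=U^*,\qquad w=\psi-\varphi,\qquad v=tw,\qquad m=\nu(v).
\]
The function $\psi$ is convex and Lipschitz, $\rho\le e^{-\psi^*}$, and $m\ge0$ by \eqref{tangent}. Our aim is to prove $m\le C\eps$.

The convex envelope of $W$ is $\bar W=(\varphi+v)^*$. It is given by \eqref{W} with $\psi^*$ in place of $U$, so it is convex and locally semiconcave, hence $\mathcal C^{1,1}_{\rm loc}$. We define $\bar R$, $\bar\lambda_i\ge0$, $\bar Q$, and $\bar j_s$ from $\bar W$ as in \eqref{Qj}. The map $\bar R$ is locally Lipschitz, and \eqref{jupper} holds for the barred quantities. Let $\Gamma=\{W=\bar W\}$. Barred and unbarred quantities agree almost everywhere on $\Gamma$.

Since $U$ is lower semicontinuous and bounded below with bounded domain, whenever $\psi^*(b)$ is finite we have $\psi^*(b)=\sum\pi_kU(b_k)$ for some finite convex combination $b=\sum\pi_kb_k$ with $\pi_k>0$. Apply this to the minimiser defining $\bar W(z)$ and put $z_k=\tau\bar R(z)+tb_k$. Then $z=\sum\pi_kz_k$ and $\sum\pi_kW(z_k)\le\bar W(z)$. By convexity of $\bar W\le W$,
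\begin{equation}\label{face}
z_k\in\Gamma,\qquad\bar W(z)=\sum_k\pi_kW(z_k),\qquad W'(z_k)=\bar W'(z).
\end{equation}
In particular $\bar W''(z)$, when it exists, vanishes on every $z_k-z$. Hence $\bar j_0=0$ almost everywhere outside $\Gamma$.

\begin{lemma}\label{lem:envelope}
$\bar Q\le2$ almost everywhere.
\end{lemma}

\begin{proof}
Suppose $\bar W''(z)$ exists. The locally semiconcave function $G(\omega)=\sum\pi_kW(z_k+\omega)$ lies above $\bar W(z+\omega)$ and touches it at $\omega=0$. Jensen's lemma \cite[Lemma~A.3]{CIL92} states that, near a strict local minimum of a semiconcave function, the local minima of its small linear perturbations fill a set of positive measure. Apply it to $G(\omega)-\inner{\bar W'(z),\omega}-\frac12\inner{\bar W''(z)\omega,\omega}+|\omega|^2/l$. We obtain $\omega_l\to0$ such that all the $W''(z_k+\omega_l)$ exist, $Q(z_k+\omega_l)\le2$, and
\[
\sum_k\pi_kW''(z_k+\omega_l)\ge\bar W''(z)-\tfrac2lI .
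\]
These Hessians are bounded above by semiconcavity, and hence bounded. By \eqref{face}, $R(z_k+\omega_l)\to\bar R(z)$. Averaging the inequalities $Q(z_k+\omega_l)\le2$ with weights $\pi_k$ and letting $l\to\infty$ gives $\bar Q(z)\le2$.
\end{proof}

Let $\Phi_s=(1-s)\bar R+s\,\mathrm{id}$. For $0<s<1$ we have $f_{sv}=f\star_se^{-\bar W}$. By strict convexity of $V$, the map $\Phi_s$ is a bijection of $\R^n$ and $f_{sv}(\Phi_s)=e^{-(1-s)V(\bar R)-s\bar W}$. Thus
\begin{equation}\label{push}
(\Phi_s)_\#\bar j_s=f_{sv},\qquad Z(sv)=\int\bar j_s .
\end{equation}
This also holds for $s=0$. Indeed, $\bar R$ is onto, because $\bar R(\tau x+tb)=x$ for $b\in\partial\psi(V'(x))$. Its fibres are convex, so those which meet $\{\bar j_0>0\}$ are single points, and the area formula applies. In particular $\bar W'_\#\bar j_0=\nu$.

For $z\in\Gamma$, the point $b(z)$ is also the minimiser defining $\bar W(z)$, so $b(z)\in\partial\psi(\bar W'(z))$. On $\Gamma$ we have $\bar j_0\le e^Qh\le e^{t\zeta(b)}h$. Hence $\psi'_\#\nu=b_\#\bar j_0\le e^\zeta\rho$. Define $p=t\,\zeta\circ\psi'$. Since $1+\zeta\ge0$, it follows from \eqref{zeta} and \eqref{Qbound} that
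\begin{equation}\label{p}
|p|\le2,\qquad\nu(p)\le C\eps,\qquad\nu(p^2)\le C\eps,\qquad\bar Q\le p(\bar W')\ \text{ a.e. on }\{\bar j_0>0\}.
\end{equation}

\begin{proposition}\label{prop:quadratic}
For $0<s<1$,
\begin{equation}\label{quadratic}
Z(sv)\ge\int f_{sv}\star_{1/2}h_s\ge1+sm-Cs^2(m+\eps).
\end{equation}
In particular
\begin{equation}\label{Dquad}
\cD(sv)\le Cs^2(m+m^2+\eps)\qquad\text{if }0<s(1+m)\le c .
\end{equation}
\end{proposition}

\begin{proof}
For $\lambda\ge0$,
\begin{equation}\label{factor}
\big(s+(1-s)\lambda\big)e^{s(\lambda-1)}\ge\big(s+(1-s)\lambda\big)\big(1-s+s\lambda\big)=\lambda+s(1-s)(\lambda-1)^2,
\end{equation}
and the two sides agree to first order at $s=0$. Now $\bar j_s$ is $e^{-V(\bar R)-s\bar Q}$ times the product of the left hand sides of \eqref{factor} over $\lambda=\bar\lambda_i$. Setting
\[
\Sigma=e^{-V(\bar R)}\sum_i(\bar\lambda_i-1)^2\prod_{k\ne i}\bar\lambda_k\ge0,
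\]
we obtain $\partial_s\bar j_s|_{s=0}=\Sigma-\bar Q\bar j_0$ and, by Lemma~\ref{lem:envelope},
\begin{equation}\label{jlower}
\bar j_s\ge e^{-s\bar Q}\big(\bar j_0+s(1-s)\Sigma\big)\ge\bar j_0+s(\Sigma-\bar Q\bar j_0)-3s^2\Sigma .
\end{equation}

With $\theta=1-s$ and $a_i=\bar\lambda_i-1\ge-1$, we can also write $\bar j_s=e^{-\bar W}e^{\theta\bar Q}\prod(1+\theta a_i)e^{-\theta a_i}$. Since $\bar Q\le2$, both $|\partial_s\bar j_s|$, for $s\le\frac12$, and $|\bar Q|\bar j_0$ are at most $C_ne^{-\bar W}$. We may therefore differentiate \eqref{push}, and Lemma~\ref{lem:first} and \eqref{p} give
\[
\int(\Sigma-\bar Q\bar j_0)=m,\qquad\int\Sigma\le m+\nu(p)\le m+C\eps .
\]
Let $E$ be the set where $\bar W''$ exists and has rank at least $n-1$. The right hand side of \eqref{jlower} vanishes almost everywhere outside $E$. Hence
\[
\int_{\Phi_s(E)}f_{sv}=\int_E\bar j_s\ge1+sm-Cs^2(m+\eps).
\]

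If $z\in E$, the points $z_k$ in \eqref{face} are collinear. So $\Phi_s(z)$ lies on a segment, possibly degenerate, along which $\log f_{sv}$ is affine and at whose ends $h_s\ge f_{sv}$. Every point of a segment is the midpoint of one of its ends and another of its points. Therefore $f_{sv}\star_{1/2}h_s\ge f_{sv}$ on $\Phi_s(E)$, which proves the second inequality in \eqref{quadratic}. The first holds because $h_s\le f_{sv}$ and $f_{sv}$ is log-concave. Taking logarithms gives \eqref{Dquad}.
\end{proof}

We shall also follow the path $f_{sv}$ to negative times.

\begin{lemma}\label{lem:erosion}
Let $0<s\le1$ and $\kappa=f_{-sv}/Z(-sv)$. Then $-\log\kappa$ is a potential, its moment measure satisfies $\nu_\kappa\le e^{sp}\nu/Z(-sv)$, and $L_\kappa=\varphi-sv-\log Z(-sv)$ holds $\nu_\kappa$-almost everywhere.
\end{lemma}

\begin{proof}
Let $V_s=(\varphi-sv)^*$. Exchanging suprema, we find
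\[
V_s(x')=\sup_z\Big[(1+s)V\Big(\frac{x'+sz}{1+s}\Big)-s\bar W(z)\Big]=\max_b\Big[(1+st)V\Big(\frac{x'+stb}{1+st}\Big)-st\,\psi^*(b)\Big].
\]
The maximum runs over a compact set, so $V_s$ is finite, and $0<Z(-sv)\le e^{-sm}$. If $b$ attains the maximum and $x=(x'+stb)/(1+st)$, then $z=\tau x+tb$ attains the supremum.

Let $S$ be the set of all $z$ which attain the supremum for some $x'$. The first order condition is $x'=\Phi_{-s}(z)$, so $\Phi_{-s}(S)=\R^n$. For $z\in S$ and $y=\bar W'(z)=V'(\bar R(z))$,
\[
\inner{x',y}-V_s(x')=(1+s)\varphi(y)-s\bar W^*(y)=(\varphi-sv)(y)\ge V_s^*(y).
\]
Thus $y\in\partial V_s(x')$ and $V_s^*(y)=(\varphi-sv)(y)$, which proves the last claim.

The second order condition is $(1+s)\bar\lambda_i-s\ge0$. Then $\bar\lambda_i>0$, and since $1-1/\lambda\le\lambda-1$ we have $(1+s)\bar\lambda_i-s\le\bar\lambda_ie^{s(\bar\lambda_i-1)}$. Hence $0\le\bar j_{-s}\le e^{s\bar Q}\bar j_0$ almost everywhere on $S$. For every Borel $\eta\ge0$, the area formula and \eqref{p} give
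\[
\int\eta(V_s')f_{-sv}\le\int_S\eta(\bar W')\,\bar j_{-s}\le\int\eta\,e^{sp}\,d\nu.\qedhere
\]
\end{proof}

\subsection{Approximation and the log-concave case}

Let $V$ now be any potential satisfying \eqref{hyp}. Mollify it with an even kernel of width $1/l$, add $|x|^2/l$, and normalise. This gives smooth potentials $V_l\to V$ locally uniformly, with $V_l''>0$ and $e^{-V_l}\le(1+o(1))f$. For large $l$ they satisfy \eqref{hyp} with $2\eps$. Let $\rho_l,\psi_l,m_l$ be the objects constructed above for $V_l$.

\begin{lemma}\label{lem:limit}
If $m_l\le C\eps$ for all large $l$, then the conclusion of Theorem~\ref{thm:lin} holds for $V$. Moreover $\chi^2(\rho|g)\le4\eps$, and $\psi$ is a pointwise limit of a subsequence of $(\psi_l)$.
\end{lemma}

\begin{proof}
The $\rho_l$ are supported in a fixed ball, and are bounded in $L^\infty$ by \eqref{esssup}. So the $\psi_l$ are uniformly Lipschitz and $\psi_l(0)=\log\|\rho_l\|_\infty$ is bounded. Along a subsequence, $\rho_l\to\rho$ weak-$*$, $\psi_l\to\psi$ locally uniformly, and $m_l/t\to m_*\le C\eps$. The inequalities $\rho_l\le e^{\psi_l(y)-\inner{\cdot,y}}$ pass to the limit and give $\rho\le e^{-\psi^*}$. Also $\int(\sqrt g-\sqrt\rho)^2\le\chi^2(\rho|g)\le4\eps$.

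The $\psi_l^*$ epi-converge to $\psi^*$ and have domains in a fixed ball. Hence $e^{-V_l}\star_se^{-\psi_l^*}\to f_{sw}$ pointwise for $0<s<1$, with an exponentially decaying majorant. From $\cD\ge0$ and \eqref{Dquad} we obtain
\[
sm_*-C\eps s^2\le\log Z(sw)\le sm_*,\qquad0<s\le c .
\]
Lemma~\ref{lem:first} now shows that $m_*=\nu(w)$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:logconcave}
Let $V$ be any potential. Assume \eqref{hyp} with $t=\frac12$, and assume that $g$ is log-concave, upper semicontinuous, and compactly supported. Then the conclusion of Theorem~\ref{thm:lin} holds, with $\chi^2(\rho|g)\le4\eps$ and $\psi\le L_g+\log4$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to prove $\psi\le L_g+\log4$ and $m\le C\eps$ when $V$ is smooth and $V''>0$. Let $G=f\star_{1/2}g$, which is log-concave. Lemma~\ref{lem:EL} gives $\hat\rho\le4g$, and hence $\psi\le L_g+\log4$ and $e^{-\bar W}\le2G$. Almost everywhere on $\Gamma$, by \eqref{Qbound} and $xe^{1-x}\le1$,
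\[
\bar j_0\le e^Qh\le\big(e^\xi\rho/\hat\rho\big)^{1/2}(b)\,h\le\big(e^\xi\rho/g\big)^{1/2}(b)\,G\le e^{3\eps/2}G .
\]
Since $\int_\Gamma\bar j_0=1$ and $\int G\le e^{\eps/4}$, we get $\int_{\Gamma^c}G\le C\eps$. By \eqref{push}, \eqref{jupper}, Lemma~\ref{lem:envelope}, and the last line of the proof of Lemma~\ref{lem:EL},
\[
Z(sv)\le\int_\Gamma e^{(1-s)Q}h+2e^2\int_{\Gamma^c}G\le1+C\eps .
\]
Comparing with \eqref{quadratic} at a small universal value of $s$ gives $m\le C\eps$.
\end{proof}

The log-concave case allows us to change the reference density in $D_f$.

\begin{lemma}\label{lem:triangle}
Let $-\log f$ and $-\log\kappa$ be potentials whose moment measures satisfy $\nu_\kappa=k\nu$ with $k\le2$. Let $g$ be a continuous log-concave probability density. If
\[
D_f(g)+D_f(\kappa)+\int(k-1)^2d\nu<\Delta\le c,
\]
then $D_\kappa(g)\le C\Delta$.
\end{lemma}

\begin{proof}
By monotone convergence we may replace $g$ by its normalised restriction to a large closed ball. By \eqref{tangent}, $\log\int\kappa\star_{1/2}g\le\Delta/2$. Proposition~\ref{prop:logconcave}, applied with $\kappa$ in place of $f$, provides $\psi$ and a probability density $\rho\le G:=e^{-\psi^*}$ such that
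\[
\chi^2(\rho|g)\le C\Delta,\qquad\nu_\kappa(\psi-L_\kappa)\le C\Delta,\qquad u:=L_g-\psi\ge-\log4 .
\]
It remains to prove $\nu_\kappa(u)\le C\Delta$.

Applying \eqref{tangent} to $G$ gives $\nu(u)\le D_f(g)\le\Delta$. Next let $r\ge0$. We apply \eqref{tangent} for $f$ to $\min(g,e^rG)$, whose transform $L$ is at most $L_g-(u-r)_+$. We also apply it for $\kappa$ to $\min(G,e^rg)$, whose transform is at most $\psi-(-u-r)_+$. As $\|\rho-g\|_1\le1$, this yields
\[
\nu\big((u-r)_+\big)\le\Delta+2\int(g-e^r\rho)_+,\qquad\nu_\kappa\big((-u-r)_+\big)\le C\Delta+2\int(\rho-e^rg)_+ .
\]
For $x\ge0$, both $\int_0^1(1-e^rx)_+dr$ and $\int_0^\infty(x-e^r)_+dr$ are at most $2(x-1)^2$. Integrate the first inequality over $r\in[0,1]$ and the second over $r\in[0,\log4]$. With $\Psi(u)=\int_0^1(u-r)_+dr$, we find
\[
\int\big(\Psi(u)+ku_-^2\big)\,d\nu\le C\Delta .
\]
Finally, $k\le2$ gives $u_+(k-1)\le\Psi(u)+\frac12(k-1)^2$, and $u_-\le\log4$ gives
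\[
u_-(1-k)=ku_-(1-k)+u_-(1-k)^2\le ku_-^2+2(k-1)^2 .
\]
Hence $\nu_\kappa(u)=\nu(u)+\int u(k-1)\,d\nu\le C\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

By Lemma~\ref{lem:limit}, it is enough to show $m\le C\eps$ in the setting of \S\ref{sec:envelope}. We may assume $m\ge\eps$. Let $A(s)=\cD(-sv)\ge0$. The function $s\mapsto\log Z(sv)$ is finite and concave on $(-1,1)$, so $A$ is continuous on $[0,1)$, with $A(0)=0$. We claim that
\begin{equation}\label{negative}
A(s)\le\frac{sm}4\qquad\text{for }0<s\le s_0:=\frac{c_0}{\Lambda^2(1+m)},
\end{equation}
where $c_0$ is a small and $\Lambda\ge1$ a large universal constant. Since $sm/4<c_0$, by continuity it suffices to prove this under the extra assumption $A(s)\le c_0$.

Let $\kappa=f_{-sv}/Z(-sv)$ and $g_1=f_{\Lambda sv}/Z(\Lambda sv)$, and write $A=A(s)$. The constants $C$ in the proof of the claim do not depend on $\Lambda$ or $c_0$. We have $D_f(\kappa)\le A$ and, by \eqref{Dquad}, $D_f(g_1)=\cD(\Lambda sv)\le Csm$. By Lemma~\ref{lem:erosion}, $\nu_\kappa=k\nu$ with $k\le k_1:=e^{sp+sm+A}\le2$. Using $\nu(k)=1$ and \eqref{p},
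\[
\int(k-1)^2d\nu\le2\int(k_1-1)^2d\nu+4\int(k_1-k)\,d\nu\le C(sm+A).
\]
For small $c_0$, Lemma~\ref{lem:triangle} therefore gives $D_\kappa(g_1)\le C(sm+A)$.

On the other hand, let $m'=\nu_\kappa(v)$. The last claim of Lemma~\ref{lem:erosion} gives
\begin{align*}
0\le D_\kappa(f)&=sm'+\log Z(-sv)=s(m'-m)-A,\\
D_\kappa(g_1)&=(\Lambda+1)sm'+\log Z(-sv)-\log Z(\Lambda sv)\ge(\Lambda+1)s(m'-m)-A .
\end{align*}
Hence $\Lambda A\le D_\kappa(g_1)\le C(sm+A)$. Taking $\Lambda=5C$ proves \eqref{negative}.

Now let $s=s_0$. Since $f_{-sv}\star_{1/2}f_{sv}\le f$, we have
\[
h_{s/3}=f\star_{1/3}h_s\ge(f_{-sv}\star_{1/2}f_{sv})\star_{1/3}h_s=f_{-sv}\star_{2/3}(f_{sv}\star_{1/2}h_s).
\]
By \eqref{negative}, $\log Z(-sv)\ge-\frac54sm$. By \eqref{quadratic}, $\log\int f_{sv}\star_{1/2}h_s\ge\frac78sm$ if $c_0$ is small. The Pr\'ekopa-Leindler inequality and \eqref{hs} give
\[
C\eps\ge\log\int h_{s/3}\ge-\frac5{12}sm+\frac7{12}sm=\frac{c_0}{6\Lambda^2}\cdot\frac m{1+m}.
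\]
For $\eps\le c$ this implies $m\le C\eps$, as required.\qed

\section{The super-Brascamp-Lieb inequality, related inequalities, and examples}

We start with the characterisation announced in the introduction.

\begin{corollary}\label{cor:sbl}
Let $V\in\mathcal C^2$ be an admissible potential with $V''>0$. Then $\KPL(V)<\infty$ if and only if \eqref{SBL} holds for all Lipschitz $u$, with some $\beta\in(0,1)$ and $C_0<\infty$. In that case $\KPL(V)\le C(1+C_0C_1(n)^2)/(1-\beta)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} we may argue with $\KBL$. Sufficiency is the argument of \cite[Theorem~2.1]{BQR26}. Take $\ell$ from \eqref{MR} and apply \eqref{SBL} to $u-\ell$. As $\delta(u-\ell)=\delta(u)$, this gives $(1-\beta)\Var_\nu(u-\ell)\le(\beta+C_0C_1^2)\delta(u)$.

Conversely, let $K=\max(1,\KBL(V))<\infty$, and let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto linear functions. Then \eqref{KBL} gives $(1+K)\Var_\nu(u)\le K\cE(u)+\|\Pi u\|_2^2$. Approximating an orthonormal basis of the linear functions by bounded functions of mean zero, we get $\|\Pi u\|_2^2\le\frac12\Var_\nu(u)+C_V\|u\|_1^2$. So \eqref{SBL} holds with $\beta=2K/(2K+1)$.
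\end{proof}

\subsection{Transport and log-Sobolev inequalities}

Let $\mathcal T_V(g)$ be the optimal cost of transporting $\mu_V$ to $g\,dx'$, for the cost function $V(x')-V(x)-\inner{V'(x),x'-x}$. The right hand sides in Items (ii) and (iii) below are multiples of the deficits in the transport inequality of \cite{BL00,Cor17} and in Gentil's log-Sobolev inequality \cite{Gen08}. Item (i) treats the case where $f$ is the middle function in \eqref{PL}.

\begin{corollary}\label{cor:related}
Let $V$ be admissible with $\KBL(V)<\infty$, and let $K=C\max(1,\KBL(V))$ be the upper bound in Theorem~\ref{thm:main}. Let $g,g_0,g_1$ be probability densities.
\begin{itemize}
\item[(i)] If $t\in(0,1)$ and $e^\eps f\ge g_0\star_tg_1$, then $(1-t)d_V(g_0)^2+t\,d_V(g_1)^2\le K\eps$.
\item[(ii)] If $\int g\log(g/f)<\infty$, then $d_V(g)^2\le(1+K)\big(\int g\log(g/f)-\mathcal T_V(g)\big)$.
\item[(iii)] If $V(x)/|x|\to\infty$ at infinity and $g\in\mathcal C^1_c$, then
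\[
d_V(g)^2\le K\Big(\int_{\{g>0\}}V^*(-g'/g)\,g-\int g\log g-n\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{tangent}, $\log\int f\star_sg\le sD_f(g)$. Letting $s\to0$ in \eqref{KPL} gives $d_V(g)^2\le KD_f(g)$. Item (i) follows, since its hypothesis implies $(1-t)D_f(g_0)+tD_f(g_1)\le\eps$.

For Item (ii), the cost equals $V(x')+\varphi(y)-\inner{x',y}$ with $y=V'(x)$. By Kantorovich duality, $\mathcal T_V(g)$ is the supremum of $\int g\log(f_u/f)-\nu(u)$ over bounded continuous $u$. With $g_u=f_u/Z(u)$, the deficit is therefore
\[
\inf_u\Big[\int g\log(g/g_u)+\cD(u)\Big].
\]
The first term is at least $\int(\sqrt g-\sqrt{g_u})^2$, and the second is at least $D_f(g_u)\ge d_V(g_u)^2/K$. The triangle and Cauchy-Schwarz inequalities conclude.

For Item (iii), convolve $g$ with the probability density proportional to $\exp(-\sqrt{1+|x/r|^2})$, and call the result $g_r=e^{-W}$. Then $W$ is smooth and Lipschitz and grows linearly. As $\tau=1-t\to0$,
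\[
\frac1\tau\log\frac{f\star_tg_r}{g_r}(z)=\sup_x\Big[\frac1\tau\Big(W(z)-tW\Big(\frac{z-\tau x}t\Big)\Big)-V(x)\Big]\longrightarrow\varphi(W')+W-\inner{z,W'},
\]
because superlinearity confines the supremum to a bounded set. The same expression is at most $C_{r,g,V}(1+|z|)$ in absolute value. By dominated convergence, \eqref{KPL} gives Item (iii) for $g_r$. By Jensen's inequality the first integral in Item (iii) does not increase under convolution, while the entropy and $d_V$ converge as $r\to0$.
\end{proof}

For the Gaussian measure $\KBL=1$. In that case Item (iii) recovers, for nonnegative functions and without an explicit constant, the dimension-free stability of the log-Sobolev inequality proved in \cite{DEFFL25}.

\subsection{Tensorisation property}

\begin{proposition}\label{prop:tensor}
Let $V_1,\dots,V_N$ be admissible potentials, and let $V(x_1,\dots,x_N)=\sum V_i(x_i)$. Then $\max(1,\KBL(V))=\max(1,\KBL(V_1),\dots,\KBL(V_N))$. Consequently $\KPL(V)\le C\max_i\KPL(V_i)$.
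\end{proposition}

\begin{proof}
Functions of one variable give $\KBL(V)\ge\KBL(V_i)$. For the other inequality, let $K=\max(1,\KBL(V_1),\dots,\KBL(V_N))$ be finite. Split the $L^2$ space of each moment measure into constants, linear functions, and their orthogonal complement. Inequality \eqref{KBL} for $V_i$ says that its energy dominates the quadratic form with weights $0$, $1$, and $1+1/K$ on these three spaces. The energy of $V$ is the sum of the energies in each variable, so the weights add on tensor products of these spaces. Constants receive the weight $0$, linear functions the weight $1$, and all other products at least $\min(2,1+1/K)=1+1/K$. This is \eqref{KBL} for $V$ with constant $K$. The last claim follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Examples}

\begin{example}
Consider the exponential power measures discussed in \cite{BQR26}, with $V(x)=|x|^q/q+\mathrm{const}$ on $\R$ and $q>1$. We claim that $\KBL(V)=q-1$. Put $r=|x|^q/q$ and $q'=q/(q-1)$. The variable $r$ has a Gamma law, both under $\mu_V$ and under the normalisation of $V'^2\mu_V$. These laws satisfy the Poincar\'e inequality $\Var(G)\le\mathbb E[rG'(r)^2]$, with equality for $G(r)=r$.

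Even and odd functions may be treated separately. If $F=G(r)$, its energy is $q'\int rG'^2d\mu_V$. Its deficit is then at least $\Var_{\mu_V}(F)/(q-1)$, with equality for $F=\varphi(V')$, which is allowed by Lemma~\ref{lem:extend}. If $F=V'G(r)$, an integration by parts shows that its deficit is
\[
q'\int rG'^2V'^2d\mu_V\ge q'\min_\theta\int(F-\theta V')^2d\mu_V .
\]
This proves the claim. By Proposition~\ref{prop:tensor} and Theorem~\ref{thm:main}, the density proportional to $\exp(-\sum_{i\le n}|x_i|^q/q)$ satisfies $cq\le\KPL\le Cq$ for all $n\ge1$ and all $q>1$.
\end{example}

\begin{example}
Smoothness and uniform convexity do not suffice for \eqref{KPL}. Take a smooth even potential on $\R$ with $V''\ge1$ such that, for all integers $k\ge3$,
\[
V'(k)=k!,\qquad V'\big(k+1/(k+1)!\big)=\tfrac12(k+1)! .
\]
It is admissible, since $\int_k^{k+1}V'^2f\le(k+1)!f(k)$ and $f(k+1)\le e^{-k!}f(0)$. For $u(y)=(y-k!)_+$ we have $\nu(u)\le f(k)$, and an integration by parts gives
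\[
\delta(u)=k!\,\nu(u)+\nu(u)^2\le2\,k!f(k)
\]
for large $k$. To the right of $k+1/(k+1)!$ we have $u(V')\ge V'/2\ge(k+1)!/4$, so $\nu(u^2)\ge c(k+1)!f(k)$. By the Cauchy-Schwarz inequality, the projection of $u$ onto affine functions has norm $o(\|u\|_2)$ as $k\to\infty$. Hence $\KBL(V)=\KPL(V)=\infty$.
\end{example}

\end{document}
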